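# Time Consistent Ranking under Spectral Risk Functionals: The Number of Conditional Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pflug and Pichler showed that losses can be ranked from their conditional distributions if the decision maker's risk preference changes with the information revealed. We determine how many different preferences this takes. We consider losses in $[0,1]$, one observation date, a spectral risk functional other than the expectation, and a tolerance $\varepsilon$ in the ranking.

For a mixture of Average Values-at-Risk with $k$ distinct levels in $(0,1)$, the number is of order $\varepsilon^{-k}$. For every spectral density $\sigma\in L^q$, $q>1$, and small $\varepsilon$, its logarithm equals an explicit integral up to absolute constant factors. In this class the number is $\exp(\Theta(\varepsilon^{-1/2}))$ exactly when $\sigma'>0$ on a set of positive measure. Cantor-type densities give all exponents between $0$ and $1/2$.

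The lower bounds hold for arbitrary complete and transitive preferences, even if they are chosen after the reference loss is known. The upper bounds use a list of spectral risk functionals fixed in advance.

**Keywords:** Spectral Risk Measures, Time Consistency, Metric Entropy
**Classification:** 90C15, 91B06, 41A46

## 1 Introduction

A risk functional $\mathcal R$ compares losses before anything has been observed. After an observation the decision maker faces only the conditional losses, and applying $\mathcal R$ to them may reverse the initial comparison.

Pflug and Pichler [16, Section 7.1] resolve this conflict by letting the conditional functional depend on the observation. Given a reference loss $Y$, they assign a risk functional to each node of the scenario tree. A competitor $Y'$ which is at least as risky as $Y$ at every node then satisfies $\mathcal R(Y)\le\mathcal R(Y')$. The optimality of a plan can thus be verified node by node. For the Average Value-at-Risk only the level changes between nodes. For the mixture of two levels in the appendix of [16], both levels and the weights change.

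How much of this variation is necessary? Could a few conditional preferences suffice, if they were adapted to $Y$, if they did not have to be coherent, and if a small error were accepted?

Let $N(\varepsilon)$ be the number of preferences needed to conclude $\mathcal R(Y)\le\mathcal R(Y')+\varepsilon$, for the worst reference loss with values in $[0,1]$. Our main result determines $\log N(\varepsilon)$ up to absolute constant factors, as $\varepsilon\to0$, for every nonconstant spectral density in $L^q$, $q>1$. It comes with the following rates.

| Spectral density $\sigma$ | Number of preferences |
|---|---|
| step function with $k$ jumps | $N(\varepsilon)\asymp\varepsilon^{-k}$ |
| regular Cantor-type function of dimension $\beta\in(0,1)$ | $\log N(\varepsilon)\asymp\varepsilon^{-\beta/(1+\beta)}$ |
| $\sigma'>0$ on a set of positive measure | $\log N(\varepsilon)\asymp\varepsilon^{-1/2}$ |

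These rates are attained by quantizing the conditional mixtures of [16]. Giving up coherence, law invariance, monotonicity or continuity of the conditional preferences does not improve them.

### Relation to Other Work and Outline

Kupper and Schachermayer [11] and Shapiro [19] showed that law invariance and time consistency together leave very few risk functionals. Beiglböck, Pesenti and Sylvestre [3] recently obtained this rigidity with two periods. These results concern exact consistency, and the conditional functional does not depend on a reference loss. Iancu, Petrik and Subramanian [10] approximate a static functional by a nested one. The idea that consistent conditional preferences should depend on risks already borne is due to Machina [12].

The closest work is [16]. Moghimi and Ku [13] compute its conditional mixtures for Markov decision processes. Hau et al. [9] and Godbout and Durand [8] identify failures of risk level decompositions in policy optimization. Shapiro and Li [20] make a given policy conditionally optimal by means of functionals which depend on the policy and are not law invariant. None of these papers bounds the number of conditional preferences from below. Frongillo and Kash [6] give dimension bounds for the different problem of eliciting a risk measure. Our question is also related in spirit to bounds on the size of message spaces for decentralized verification [14, 15].

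The proofs borrow two tools. The function $\ell$ in Section 3 is Otelbaev's averaging function from spectral theory (cf. [7]), and Lemma 10 adapts the classical averaging proof of Urysohn's inequality (cf. [18]). For bounded $\sigma$, the upper bound $\log N(\varepsilon)=O(\varepsilon^{-1/2})$ can also be derived from [16] and Bronshtein's entropy bound for convex functions [4]. To our knowledge, the lower bounds and the matching upper bound for each individual density are new.

**Outline of the paper.** Section 2 defines $N(\varepsilon)$, and Section 3 introduces the integral which governs it. Sections 4 and 5 prove the upper and the lower bound. The main result is Theorem 12 in Section 6. The Appendix shows that the general decomposition theorem of [16] fails as stated, which is why Section 4 proves the decomposition it needs directly.

## 2 Spectral Risk Functionals and Conditional Preferences

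Let $\Omega=[0,1]^2$ carry Lebesgue measure $P$. The first coordinate $\omega$ is observed at time $t$ and generates $\mathcal F_t$. The second coordinate $\xi$ is observed later. A *loss* is a Borel function $Y\colon\Omega\to[0,1]$, and $Y_\omega:=Y(\omega,\cdot)$ is the conditional loss at the node $\omega$.

A *spectral density* is a nondecreasing probability density $\sigma$ on $(0,1)$. Its risk functional (Acerbi [1]) is
$$\mathcal R(Y)=\int_0^1F_Y^{-1}(\alpha)\,\sigma(\alpha)\,d\alpha=\int_0^1 g\big(P(Y>y)\big)\,dy,\qquad g(u):=\int_{1-u}^1\sigma(\alpha)\,d\alpha. \tag{1}$$
The function $g$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. Let $\nu:=-g''$, a measure on $(0,1)$ which we extend by zero. Its support is always taken within $(0,1)$. By concavity,
$$\nu([u,1))\le g'_-(u)\le g(u)/u\qquad(0<u<1). \tag{2}$$

Throughout, $\sigma$ is not constant, so that $\nu\ne0$, and $0<\varepsilon<1/2$. We say that $\sigma$ has *$k$ levels* if the support of $\nu$ has exactly $k$ points. Equivalently,
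$$\mathcal R=\lambda_0\,\mathbb E+\sum_{i=1}^k\lambda_i\,\mathsf{AV@R}_{\alpha_i}$$
with distinct $\alpha_i\in(0,1)$, $\lambda_0\ge0$ and $\lambda_1,\dots,\lambda_k>0$. The letters $c$ and $C$ denote positive absolute constants. Constants implied by $O$ and $\asymp$ may depend on $\sigma$.

### Consistent Profiles

**Definition 1.** A *preference* is a complete and transitive relation $\preceq$ on the Borel functions $[0,1]\to[0,1]$. We read $y\preceq y'$ as "$y$ is at most as risky as $y'$". A *profile of size $N$* consists of preferences $\preceq_1,\dots,\preceq_N$ and an $\mathcal F_t$-measurable index $S$ with values in $\{1,\dots,N\}$.

**Definition 2.** A profile is *$\varepsilon$-consistent at $Y$* if, for every loss $Y'$,
$$Y_\omega\preceq_{S(\omega)}Y'_\omega\ \text{ for almost all }\omega\quad\Longrightarrow\quad\mathcal R(Y)\le\mathcal R(Y')+\varepsilon. \tag{3}$$
We write $N(\varepsilon)$ for the least $N$ such that every loss has an $\varepsilon$-consistent profile of size $N$.

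For $\varepsilon=0$, (3) is the ranking property [16, Eq. (19)]. Both the index and the preferences may depend on $Y$.

## 3 The Resolution of a Spectral Density

The following function measures how far a tail probability can move before the curvature of $g$ becomes visible at tolerance $\varepsilon$.

**Definition 3.** The *resolution* at $u\in(0,1]$ is
$$\ell(u):=\inf\big\{r>0:\ r\,\nu([u-r,u+r])\ge\varepsilon\big\}.$$
Let $\tau\in(0,\varepsilon/2]$ solve $g(\tau)=\varepsilon/2$, and put
$$M(\varepsilon):=\int_\tau^1\frac{du}{\ell(u)}.$$

### 3.1 Elementary Properties

**Lemma 4.** *The function $\ell$ is finite and $1$-Lipschitz. It satisfies $\ell(u)\ge\varepsilon u/2$ on $(0,1]$ and $\ell(u)\ge\tau/2$ on $[\tau,1]$. Moreover,*
$$\nu\big((u-\ell(u),u+\ell(u))\big)\le\varepsilon/\ell(u). \tag{4}$$

*Proof.* Finiteness follows from $\nu\neq0$. If $r$ is admissible in the infimum at $u$, then $r+|u-v|$ is admissible at $v$, which gives the Lipschitz property.

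By (2), $\nu([u-r,u+r])\le2/u$ for $r<u/2$. Likewise $\nu([u-r,u+r])\le\varepsilon/\tau$ for $u\ge\tau$ and $r<\tau/2$. This proves both lower bounds. Letting $r\uparrow\ell(u)$ gives (4). □

At the scale $\ell(u)$, the function $g$ behaves as if it had a kink at $u$.

**Lemma 5.** *For every $u\in(0,1)$ there is $\gamma\in[0,2/u]$ such that*
$$g(u+d)\le g(u)+\gamma d-\frac{\varepsilon|d|}{4\ell(u)}+\varepsilon\qquad\text{whenever }u+d\in[0,1].$$

*Proof.* Put $r=2\ell(u)$, $\kappa=\varepsilon/(2r)$ and $W=[u-r,u+r]\cap(0,1)$. Since $3\ell(u)/2$ is admissible, $\nu(W)>2\kappa$. The supergradients of $g$ at the points of $W$ form an interval in $[0,\infty)$ of length $\nu(W)$. Fix a supergradient $a_0$ at $u$, and choose a subinterval $[\gamma-\kappa,\gamma+\kappa]$ containing it.

Each $a$ in this subinterval is a supergradient at some $v\in W$. Hence
$$g(u+d)\le g(v)+a(u+d-v)\le g(u)+ad+(a_0-a)(v-u)\le g(u)+ad+\varepsilon.$$
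Take $a=\gamma-\kappa\operatorname{sign}d$. Finally, $\gamma\le a_0+\kappa\le1/u+1/(2u)$ by (2) and Lemma 4. □

### 3.2 Growth of the Integral

For $0<\beta<1$ we call $\nu$ *$\beta$-regular* if its support $E$ is a compact subset of $(0,1)$ and $\nu([u-r,u+r])\asymp r^\beta$ uniformly for $u\in E$ and $0<r\le1$. Self-similar Cantor measures give examples for every $\beta$. We write $\sigma'$ for the derivative of $\sigma$, which exists almost everywhere.

**Proposition 6.** *As $\varepsilon\to0$ the following hold.*

*(i) If the support of $\nu$ has at least $k$ points, then $M(\varepsilon)\ge k\log(1/\varepsilon)-O(1)$. If it has exactly $k$ points, then also $M(\varepsilon)\le2k\log(1/\varepsilon)+O(1)$.*

*(ii) If $\nu$ is $\beta$-regular, then $M(\varepsilon)\asymp\varepsilon^{-\beta/(1+\beta)}$.*

*(iii) If $\sigma\in L^q$ for some $q>1$, then $\log(1/\tau)=O(\log(1/\varepsilon))$ and*
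$$\sqrt\varepsilon\,M(\varepsilon)\to\int_0^1\sqrt{2\sigma'(\alpha)}\,d\alpha<\infty.$$

*Proof.* (i) Take support points $v_1,\dots,v_k$ and $a>0$ such that the intervals $[v_i-2a,v_i+2a]$ are disjoint and lie in $(0,1)$. Cover $[v_i-a,v_i+a]$ by $O(\varepsilon^{-1/2})$ intervals of radius $\sqrt\varepsilon$ centered in it. One of them, with center $u$, has mass at least $b\sqrt\varepsilon$, where $b\in(0,1]$ does not depend on $\varepsilon$. Then $\ell(v)\le\sqrt\varepsilon/b+|v-u|$. So $[u-a,u+a]$ contributes at least $\log(1/\varepsilon)-O(1)$ to $M(\varepsilon)$.

The upper bound follows from $\ell(u)\ge\max\{\operatorname{dist}(u,\operatorname{supp}\nu),\ \varepsilon/\nu((0,1))\}$.

(ii) Put $r_\varepsilon=\varepsilon^{1/(1+\beta)}$. Regularity gives $\ell\asymp r_\varepsilon$ on $E$, and a lower bound of this order everywhere. As $\ell$ is Lipschitz and $\ell(u)\ge\operatorname{dist}(u,E)$, we have $\ell(u)\asymp r_\varepsilon+\operatorname{dist}(u,E)$.

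A maximal $r$-separated subset of $E$ has $\asymp r^{-\beta}$ points, so the $r$-neighborhood of $E$ has length $\asymp r^{1-\beta}$. The radius $r_\varepsilon$ gives the lower bound of order $r_\varepsilon^{-\beta}$. Summing over the radii $2^jr_\varepsilon$ gives the upper bound.

(iii) Hölder's inequality gives $g(u)\le\|\sigma\|_q\,u^{1-1/q}$, which proves the first claim. Consequently the set where $\ell(u)\ge u/2$ contributes at most $2\sqrt\varepsilon\log(1/\tau)\to0$ to $\sqrt\varepsilon M(\varepsilon)$. On its complement,
$$\frac{\sqrt\varepsilon}{\ell(u)}\le\sqrt{D(u)},\qquad D(u):=\sup_{0<r\le u/2}\frac{\nu([u-r,u+r])}{r}.$$
By the Hardy–Littlewood weak type inequality and (2), the set $\{u\in[a,2a]:D(u)>\lambda\}$ has length at most $\min\{a,\,Cg(a)/(a\lambda)\}$. Hence $\int_a^{2a}\sqrt D\le C\sqrt{g(a)}$. Summing over $a=2^{-j}$, $j\ge1$, shows that $\sqrt D$ is integrable.

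For almost every $u$ we have $\nu([u-r,u+r])/r\to2\sigma'(1-u)$ as $r\to0$. If such a $u$ lies in the support of $\nu$, then $\ell(u)\to0$, and the definition of $\ell$ gives $\varepsilon/\ell(u)^2\to2\sigma'(1-u)$. Outside the support, $\ell(u)$ stays bounded away from zero and $\sigma'(1-u)=0$. Dominated convergence completes the proof. □

## 4 Decomposition with Finitely Many Conditional Risk Functionals

**Theorem 7** (Finite decomposition). *There are spectral risk functionals $\mathcal R_1,\dots,\mathcal R_N$ and weights $z_1,\dots,z_N\ge0$, depending only on $\sigma$ and $\varepsilon$, with*
$$N\le\frac8\tau\,448^{\,3M(\varepsilon)+1},$$
*such that every loss $Y$ has an $\mathcal F_t$-measurable index $S$ satisfying*
$$\mathbb E\big[z_S\mathcal R_S(Y_\omega)\big]\ge\mathcal R(Y)-\varepsilon,\qquad \mathbb E\big[z_S\mathcal R_S(Y'_\omega)\big]\le\mathcal R(Y')\quad\text{for all losses }Y'. \tag{5}$$
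*If $\sigma$ has $k$ levels, one can take $N\le\big(1+\nu((0,1))/\varepsilon\big)^k$.*

The preferences defined by $\mathcal R_s(y)\le\mathcal R_s(y')$ then satisfy (3). Both bounds therefore apply to $N(\varepsilon)$.

For the proof, let $0=t_0<t_1<\dots<t_m<1$ and $\kappa_0,\dots,\kappa_m\ge0$. Put $\delta_j=t_j-t_{j-1}$ and
$$\Pi=\{p\in\mathbb R^m:0\le p_1\le\dots\le p_m\le1\},\qquad G_p(x)=\kappa_0x+\sum_{j=1}^m\kappa_j\min\{x,p_j\}.$$
Up to normalization, the functions $G_p$ describe the conditional mixtures in [16, Eq. (17)]. Rounding each $p_j$ separately would lose a logarithmic factor in general. We round cumulative sums instead, with an accuracy that depends on $p$.

**Lemma 8** (Quantization). *Suppose that $\delta_j\ge\tau/4$ and $\kappa_j\delta_j\le\varepsilon$ for $1\le j\le m$, and that $\delta_{j-1}\le4\delta_j$ for $2\le j\le m$. With $p_0=0$, put*
$$a(p)=\frac1m\sum_{j=1}^m\frac{p_j-p_{j-1}}{\delta_j}.$$
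*Then $\Pi$ has a Borel partition into at most $(8/\tau)\,448^m$ classes such that*
$$\|G_p-G_{p'}\|_\infty\le\frac\varepsilon6\,\big(1+2a(p)\big)$$
*whenever $p$ and $p'$ belong to the same class.*

*Proof.* Let $A$ be the least of the numbers $1,2,4,\dots$ with $A\ge a(p)$. Then $A\le1+2a(p)$. Since $a(p)\le4/\tau$, there are at most $8/\tau$ possible values of $A$.

Starting from $\bar p_0=0$, define
$$n_j=\Big\lfloor\frac{p_j-\bar p_{j-1}}{A\delta_j}\Big\rfloor,\qquad\bar p_j=\bar p_{j-1}+A\delta_jn_j.$$
By induction, $n_j\ge0$ and $0\le p_j-\bar p_j<A\delta_j$. Therefore $n_j\le(p_j-p_{j-1})/(A\delta_j)+4$, and $\sum_jn_j\le5m$. This leaves at most $\binom{6m}{m}\le64^m$ sequences $(n_j)$.

Next define
$$b_j=\Big\lfloor\frac6{A\varepsilon}\sum_{i=1}^j\kappa_i(p_i-\bar p_i)\Big\rfloor,\qquad b_0=0.$$
Each summand lies in $[0,A\varepsilon)$, so $b_j-b_{j-1}\in\{0,\dots,6\}$. There are at most $7^m$ sequences $(b_j)$.

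Classify $p$ by $A$, $(n_j)$ and $(b_j)$. Two points of one class have the same $\bar p$, so their partial sums $\sum_{i=1}^j\kappa_ip_i$ differ by at most $A\varepsilon/6$. The assertion follows from
$$G_p(x)=\min_{0\le j\le m}\Big\{\sum_{i=1}^j\kappa_ip_i+\Big(\kappa_0+\sum_{i=j+1}^m\kappa_i\Big)x\Big\}.\qquad\square$$

### Proof of the finite decomposition (Theorem 7)

*The grid.* Put $t_1=\tau$ and $t_{j+1}=\min\{1,t_j+\ell(t_j)/2\}$, stopping at $t_{m+1}=1$. For $2\le j\le m$, the Lipschitz property gives $\delta_j\le\ell\le3\delta_j$ on $[t_{j-1},t_j]$. Thus $m\le3M(\varepsilon)+1$. Together with $\ell\ge\tau/2$, it also gives $\delta_j\ge\tau/4$ and $\delta_{j-1}\le4\delta_j$.

Let $\hat g$ be the linear interpolant of $g$ on this grid. It has the form
$$\hat g(x)=\kappa_0x+\sum_{j=1}^m\kappa_j\min\{x,t_j\},\qquad\kappa_j\ge0.$$
On $[0,\tau]$ the interpolation error is at most $g(\tau)=\varepsilon/2$. On a later cell it is at most $(t_{j+1}-t_j)\,\nu((t_j,t_{j+1}))\le\varepsilon/2$, by (4). Hence $0\le g-\hat g\le\varepsilon/2$.

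Moreover $\kappa_1\delta_1\le g(\tau)$, and for $j\ge2$,
$$\kappa_j\le\nu((t_{j-1},t_{j+1}))\le\varepsilon/\ell(t_j)\le\varepsilon/\delta_j.$$
So Lemma 8 applies.

*The list.* For each nonempty class $s$, let $g_s$ be the pointwise infimum of $G_p$ over the class. This function is concave, nondecreasing and Lipschitz, and it vanishes at $0$. Put $z_s=g_s(1)$, and let $\mathcal R_s$ be the functional (1) associated with $g_s/z_s$. If $z_s=0$, take the expectation.

*The index.* Given $Y$, choose a uniform random variable $U$ with $Y=F_Y^{-1}(1-U)$ almost surely. This is possible on an atomless space [5, Appendix A.3]. Put $p_j=P(U\le t_j\mid\mathcal F_t)$, and let $S$ be the class of $p$. Then $\mathbb Ep_j=t_j$, so $\mathbb E\,a(p)=1$.

For a loss $Y'$ and $y\in[0,1]$, put $x=P(Y'>y\mid\mathcal F_t)$. Since $\mathbb E\min\{x,p_j\}\le\min\{\mathbb Ex,t_j\}$,
$$\mathbb E\,g_S(x)\le\mathbb E\,G_p(x)\le\hat g(\mathbb Ex)\le g(\mathbb Ex).$$
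For $Y'=Y$, the events $\{Y>y\}$ and $\{U\le t_j\}$ are nested up to null sets. The middle inequality is then an equality, and Lemma 8 gives
$$\mathbb E\,g_S(x)\ge\hat g(\mathbb Ex)-\frac\varepsilon6\,\mathbb E\big(1+2a(p)\big)\ge g(\mathbb Ex)-\varepsilon.$$
Integration over $y$ proves (5).

If $\sigma$ has $k$ levels, use the $k$ atoms of $\nu$ as the grid, so that $\hat g=g$. Classify $p$ by rounding each coordinate down to a multiple of $\varepsilon/\nu((0,1))$. Within a class $\|G_p-G_{p'}\|_\infty\le\varepsilon$, and the same argument applies. □

## 5 A Lower Bound for Arbitrary Preferences

For a profile with $\pi_s=P(S=s)$, let $\operatorname{Ent}(S)=-\sum_s\pi_s\log\pi_s$. This entropy is at most $\log N$.

**Theorem 9** (Lower bound). *Let $\eta>0$ satisfy $g(\eta)\le1/2$, and let $\eta\le u_1<\dots<u_n\le1-\eta$. There is a loss $Y$, with finitely many values and finitely many conditional losses, such that every profile which is $\varepsilon$-consistent at $Y$ satisfies*
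$$e^{\operatorname{Ent}(S)}\ge\frac{\eta^3}{8\cdot300^n}\cdot\frac{\prod_{i=1}^{n-1}(u_{i+1}-u_i)}{\prod_{i=1}^n\ell(u_i)}. \tag{6}$$

The idea is as follows. Among the nodes which share a preference, each node in the less risky half may take over any conditional loss from the riskier half, and the premise of (3) still holds. If there are few preferences, there are many such replacements. They can be coordinated so that the unconditional distribution moves far while a linearization of $\mathcal R$ stays fixed. The curvature of $g$ then lowers the risk.

We need two consequences of the Brunn–Minkowski inequality. An average over $\theta$ always means the uniform average over $\{-1,1\}^n$.

**Lemma 10.** *(i) Let $K\subset\mathbb R^n$ be a convex body with $K=-K$, and let $f$ be linear with $|f|\le a$ on $K$. For $0<b\le a$,*
$$\operatorname{vol}(K\cap\{|f|\le b\})\ge\frac ba\operatorname{vol}K.$$

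*(ii) For every nonempty bounded Borel set $B\subset\mathbb R^n$,*
$$\operatorname*{avg}_\theta\ \sup_{x\in B}\theta\cdot x\ge\frac n{2e}\,(\operatorname{vol}B)^{1/n}.$$

*Proof.* (i) We may assume $f\neq0$. By Brunn's concavity theorem and symmetry, the density of $f$ under the uniform distribution on $K$ is even and nonincreasing on $[0,a]$.

(ii) Denote the left side by $w$. Passing to the closed convex hull, we may assume that $B$ is compact and convex. Let $B^*$ be the Minkowski average of its $2^n$ coordinate reflections. By the Brunn–Minkowski inequality, $\operatorname{vol}B^*\ge\operatorname{vol}B$. The support function of $B^*$ equals $w$ at every sign vector, so $B^*\subset\{x:\|x\|_1\le w\}$. Hence $\operatorname{vol}B\le(2w)^n/n!\le(2ew/n)^n$. □

### Proof of the lower bound (Theorem 9)

Let $\gamma_i$ be given by Lemma 5 at $u_i$, and let $\gamma_0$ be a supergradient of $g$ at $\eta/4$. From $1=g(1)\le g(\eta/4)+\gamma_0$ we get $\gamma_0\ge1/2$. For $h\in\mathbb R^n$ write
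$$\|h\|=\sum_{i=1}^n\frac{|h_i|}{\ell(u_i)},\qquad\langle\theta,h\rangle=\sum_{i=1}^n\frac{\theta_ih_i}{\ell(u_i)}.$$

*A family of conditional losses.* With $u_0=h_0=0$, consider the parallelepiped
$$K_0=\big\{h:\ |h_i-h_{i-1}|\le\tfrac12(u_i-u_{i-1}),\ i=1,\dots,n\big\}.$$
Its volume is $\prod_{i=1}^n(u_i-u_{i-1})$. On $K_0$ we have $|h_i|\le u_i/2$, and therefore $|h_n|\le1/2$ and $|\sum_{i=1}^n\gamma_ih_i|\le n$. Put
$$K=\Big\{h\in K_0:\ |h_n|\le\eta,\ \Big|\sum_{i=1}^n\gamma_ih_i\Big|\le\frac\eta8\Big\}.$$
Two applications of Lemma 10(i), together with $u_1\ge\eta$, give
$$V:=\frac{\operatorname{vol}K}{\prod_{i=1}^n\ell(u_i)}\ge\frac{\eta^3}{4n}\cdot\frac{\prod_{i=1}^{n-1}(u_{i+1}-u_i)}{\prod_{i=1}^n\ell(u_i)}. \tag{7}$$

For $h\in K$ define
$$x_0(h)=\frac\eta4-\frac1{\gamma_0}\sum_{i=1}^n\gamma_ih_i,\qquad x_i(h)=u_i+h_i\quad(1\le i\le n).$$
Then $0\le x_0\le\eta/2\le x_1\le\dots\le x_n\le1$. The conditional loss associated with $h$ is
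$$y_h(\xi)=\frac1{n+1}\sum_{i=0}^n\mathbb 1\{\xi<x_i(h)\}.$$

Let $H'$ be any $\mathcal F_t$-measurable random vector in $K$. The events $\{\xi<x_i(H')\}$ are nested, and the functions $x_i$ are affine. By (1), the loss $y_{H'(\omega)}(\xi)$ has risk $r(\mathbb EH')$, where
$$r(d):=\frac1{n+1}\sum_{i=0}^ng(x_i(d)).$$
We have $g(x_0(d))\le g(\eta/4)-\sum_{i=1}^n\gamma_id_i$. Adding the inequalities of Lemma 5, the linear terms cancel and
$$r(d)\le r(0)+\frac\varepsilon{n+1}\Big(n-\frac{\|d\|}4\Big)\qquad(d\in K). \tag{8}$$

*The reference loss.* Let $X$ be $\mathcal F_t$-measurable and uniform on $K$. Cut $K$ into finitely many convex cells of $\|\cdot\|$-diameter at most $1$, and let $H$ be the barycenter of the cell containing $X$. Then $\mathbb EH=\mathbb EX=0$. Put $Y_\omega=y_{H(\omega)}$, so that $\mathcal R(Y)=r(0)$.

*The competitors.* Take a profile which is $\varepsilon$-consistent at $Y$, and discard the indices with $\pi_s=0$. The relation $\preceq_s$ orders the finitely many conditional losses of $Y$. So there is a median $y^s$ among them, for which both events
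$$\{S=s,\ y_H\preceq_sy^s\}\qquad\text{and}\qquad\{S=s,\ y^s\preceq_sy_H\}$$
have probability at least $\pi_s/2$.

Choose an $\mathcal F_t$-measurable subset $L_s$ of the first event with $P(L_s)=\pi_s/2$. Let $B_s$ be the set of barycenters $h$ with $y^s\preceq_sy_h$. By the second event, the cells of these barycenters have total volume at least $\frac12\pi_s\operatorname{vol}K$. Apply Lemma 10(ii) to their union, in the coordinates $h_i/\ell(u_i)$. Each point of a cell is within distance $1$ of its barycenter, so
$$\operatorname*{avg}_\theta\ \max_{h\in B_s}\langle\theta,h\rangle\ge\frac n{2e}\Big(\frac{\pi_sV}2\Big)^{1/n}-1. \tag{9}$$

For a sign vector $\theta$, let $H^\theta$ equal a maximizer of $\langle\theta,\cdot\rangle$ over $B_s$ on each $L_s$, and let $H^\theta=H$ elsewhere. By transitivity on the sets $L_s$, and by reflexivity elsewhere, $y_H\preceq_Sy_{H^\theta}$ almost surely. Consistency gives $r(0)\le r(\mathbb EH^\theta)+\varepsilon$. By (8),
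$$\langle\theta,\mathbb EH^\theta\rangle\le\|\mathbb EH^\theta\|\le8n+4\le12n.$$

*Averaging.* Average this inequality over $\theta$. Outside the sets $L_s$ the vector $H^\theta$ does not depend on $\theta$, so this part contributes zero. With (9) we obtain
$$12n\ge\sum_s\frac{\pi_s}2\Big[\frac n{2e}\Big(\frac{\pi_sV}2\Big)^{1/n}-1\Big].$$
Jensen's inequality gives $\sum_s\pi_s\,\pi_s^{1/n}\ge e^{-\operatorname{Ent}(S)/n}$. Hence $e^{\operatorname{Ent}(S)}\ge\frac12V(50e)^{-n}$. Now (6) follows from (7) and $n(50e)^n\le300^n$. □

*Remark* 11. The direction of the implication (3) matters. For bounded $\sigma$ there is a convex function $f$, depending on $Y$, such that $\mathcal R(Y')\le\mathbb Ef(Y')$ for all losses, with equality at $Y$ (Pichler [17], see also Bäuerle and Glauner [2]). So a single conditional preference, the expected value of $f$, certifies that a nodewise improvement of $Y$ does not increase the risk. Theorem 9 concerns the certificate that a competitor is *not* better, which is the one needed to verify optimality.

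## 6 The Counting Theorem

**Theorem 12** (Counting Theorem). *There are absolute constants $c,C>0$ such that the following hold for every nonconstant spectral density $\sigma$.*

*(i) For all $0<\varepsilon<1/2$,*
$$c\,M(\varepsilon)-C\log\frac1\tau\ \le\ \log N(\varepsilon)\ \le\ C\,M(\varepsilon)+C\log\frac1\tau.$$

*(ii) If $\sigma$ has $k$ levels, then $N(\varepsilon)\asymp\varepsilon^{-k}$.*

*(iii) If $\sigma\in L^q$ for some $q>1$, then for all $\varepsilon$ below a threshold depending on $\sigma$,*
$$c\,M(\varepsilon)\le\log N(\varepsilon)\le C\,M(\varepsilon).$$

It remains to choose the points in Theorem 9. The obstacle is that $\ell$ may be much smaller between two chosen points than at either of them. Choosing the points in order of increasing $\ell$ prevents this.

**Lemma 13.** *Let $T=2\cdot600^2$. There are points $\tau\le u_1<\dots<u_n\le1-\tau$ with $n\ge(M(\varepsilon)-2)/(2T)$ such that, if $n\ge2$,*
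$$\frac{\prod_{i=1}^{n-1}(u_{i+1}-u_i)}{\prod_{i=1}^n\ell(u_i)}\ge\frac{600^{\,n-1}}2.$$

*Proof.* Equip $J=[\tau,1-\tau]$ with the metric $\rho(u,v)=|\int_u^vdx/\ell(x)|$. Since $\ell\ge\tau/2$ on $[1-\tau,1]$, the $\rho$-length of $J$ is at least $M(\varepsilon)-2$.

Call a point of $J$ *available* if its distance from all points chosen so far is at least $T$. The available points form a compact set. As long as this set is nonempty, choose a point in it which minimizes $\ell$. The process stops after finitely many steps, say $n$. The open balls of radius $T$ around the chosen points cover $J$, which gives the bound on $n$.

Order the points, and put $\Delta_i=u_{i+1}-u_i$ and $\mu_i=\min\{\ell(u_i),\ell(u_{i+1})\}$. A point $v\in[u_i,u_{i+1}]$ has distance at least $T$ from all other chosen points. It was therefore still available when the first of $u_i$ and $u_{i+1}$ was chosen, so $\ell(v)\ge\mu_i$. Consequently
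$$T\le\rho(u_i,u_{i+1})\le\Delta_i/\mu_i.$$
By the Lipschitz property, the larger of $\ell(u_i)$ and $\ell(u_{i+1})$ is at most $\mu_i+\Delta_i\le2\Delta_i\le2$. Hence
$$\sqrt{\ell(u_i)\ell(u_{i+1})}\le\Delta_i\sqrt{2/T}=\Delta_i/600.$$
Multiply these inequalities and use $\sqrt{\ell(u_1)\ell(u_n)}\le2$. □

### Proof of the counting theorem (Theorem 12)

(i) Since $\tau<1/4$, additive constants can be absorbed in $C\log(1/\tau)$. The upper bound is then Theorem 7. For the lower bound, apply Theorem 9 with $\eta=\tau$ and the points of Lemma 13. If $n\ge2$, this gives
$$N(\varepsilon)\ge\frac{\tau^3\,2^n}{9600},$$
and for $n=1$ this inequality is trivial. Take logarithms and use the bound on $n$.

(ii) The upper bound is again Theorem 7. For the lower bound, let $u_1,\dots,u_k$ be the atoms of $\nu$, and fix $\eta$ independently of $\varepsilon$. Then $\ell(u_i)\le\varepsilon/\nu(\{u_i\})$, and (6) gives the claim.

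(iii) If the support of $\nu$ is infinite, Proposition 6(i) shows that $M(\varepsilon)/\log(1/\varepsilon)\to\infty$. By Proposition 6(iii), $\log(1/\tau)=o(M(\varepsilon))$, and the claim follows from (i) after adjusting the constants. If the support has $k$ points, then $\log N(\varepsilon)=k\log(1/\varepsilon)+O(1)$ by (ii), and Proposition 6(i) applies. □

**Corollary 14.** *Let $\sigma\in L^q$, $q>1$, be a nonconstant spectral density.*

*(i) $N(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\sigma$ has finitely many levels.*

*(ii) If $\nu$ is $\beta$-regular, then $\log N(\varepsilon)\asymp\varepsilon^{-\beta/(1+\beta)}$ as $\varepsilon\to0$.*

*(iii) With absolute constants $c$ and $C$,*
$$c\int_0^1\sqrt{\sigma'}\ \le\ \liminf_{\varepsilon\to0}\sqrt\varepsilon\log N(\varepsilon)\ \le\ \limsup_{\varepsilon\to0}\sqrt\varepsilon\log N(\varepsilon)\ \le\ C\int_0^1\sqrt{\sigma'}<\infty.$$

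*Proof.* Combine Theorem 12 with Proposition 6. □

*Remark* 15. The functional $\frac35\mathsf{AV@R}_{0.7}+\frac25\mathsf{AV@R}_{0.4}$ from the appendix of [16] needs $\Theta(\varepsilon^{-2})$ preferences. The density $\sigma(\alpha)=2\alpha$, for which $\mathcal R(Y)$ is the expected maximum of two independent copies of $Y$, needs $\exp(\Theta(\varepsilon^{-1/2}))$. So do the proportional hazard functionals $g(u)=u^a$, $0<a<1$.

By Theorem 9, all lower bounds on $\log N(\varepsilon)$ also hold for $\operatorname{Ent}(S)$ at the constructed loss. They are therefore not caused by a small set of exceptional nodes.

## 7 Summary and Outlook

To verify a ranking node by node, the conditional preference has to carry information about the observation. For a spectral density in $L^q$, $q>1$, losses in $[0,1]$ and small $\varepsilon$, the worst-case amount is of order $M(\varepsilon)$ bits. This is $k\log_2(1/\varepsilon)+O(1)$ for $k$ levels, and of order $\varepsilon^{-1/2}$ as soon as $\sigma$ has a nonconstant absolutely continuous part. Quantized versions of the conditional mixtures of Pflug and Pichler attain these orders, and no other family of complete and transitive preferences improves on them.

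The constants $c$ and $C$ obtained here are far apart, and we do not know whether $\sqrt\varepsilon\log N(\varepsilon)$ converges when $\int\sqrt{\sigma'}>0$. The lower bound also uses the spectral form (1). We make no claim about suprema of several spectral functionals.

## Appendix

### An Example Concerning the General Decomposition

Call a probability density $Z$ *feasible* if $\int_{1-u}^1F_Z^{-1}\le g(u)$ for all $u$. For feasible, $\mathcal F_t$-measurable $Z$, Definition 16 of [16] sets
$$\mathcal R_Z(Y\mid\mathcal F_t)=\operatorname{ess\,sup}\big\{\mathbb E(YZ'\mid\mathcal F_t):\ \mathbb E(Z'\mid\mathcal F_t)=1,\ ZZ'\text{ feasible}\big\}.$$
Theorem 21(i) there asserts that $\mathcal R(Y)=\sup_Z\mathbb E[Z\,\mathcal R_Z(Y\mid\mathcal F_t)]$.

Take $\mathcal R=\frac35\mathsf{AV@R}_{0.7}+\frac25\mathsf{AV@R}_{0.4}$, for which
$$g(u)=2\min\{u,0.3\}+\tfrac23\min\{u,0.6\}.$$
The loss $Y=\mathbb 1\{\xi<1/2\}$ has risk $g(1/2)=14/15$.

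For an event $A\in\mathcal F_t$ of probability $1/2$, let $Z'=2Y$ on $A$ and $Z'=1$ elsewhere. Then $\mathbb E(Z'\mid\mathcal F_t)=1$, and $Z'$ takes the values $2,1,0$ with probabilities $\frac14,\frac12,\frac14$. It is feasible, because $g$ is concave, $g(1/4)=2/3\ge1/2$ and $g(3/4)=1$. On $A$ we have $\mathbb E(YZ'\mid\mathcal F_t)=1$.

Using both $A$ and its complement shows that $\mathcal R_Z(Y\mid\mathcal F_t)=1$ almost surely for $Z=1$. The supremum is therefore at least $1$, which exceeds $\mathcal R(Y)=14/15$.

The essential supremum chooses a different $Z'$ at different nodes, and these choices cannot be combined into one feasible density. For a single Average Value-at-Risk the constraint is pointwise, so [16, Lemma 22] is unaffected. The explicit mixtures on the right side of [16, Eq. (17)], on which Section 4 is based, also avoid the difficulty.
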